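# Short proofs of continuity and area identifiability for interpoint distance distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kendall's view, the shape of a figure does not depend on its position, orientation or size. A natural summary of a plane shape is therefore the law of the distance between two independent uniform points of the figure, rescaled to unit diameter. Berrendero, Cuevas and Pateiro-López (2016) proved two theorems about this law. First, it is a Lipschitz function of the shape, among sets of area at least $a$ whose boundaries have $\epsilon$-neighbourhoods of area less than $m_1\epsilon$. Second, it determines the area of sets satisfying a polynomial area condition. We give short, self-contained proofs of both. The first proof needs only the ordinary Hausdorff distance and lowers the $L_1$ Lipschitz constant from $16m_1/a$ to $4m_1/a$. The second applies to every compact set of positive area. A separate example shows that no factor smaller than 4 works for all $a$ and $m_1$.

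*Keywords:* Hausdorff distance, Identifiability, Interpoint distance, Parallel set, Shape analysis.

## 1. Introduction

We deal with the comparison of plane figures through the distance between two of their points, chosen at random. Suppose, for instance, that we wish to sort a collection of leaf silhouettes, photographed in arbitrary positions. After rescaling, each silhouette can be replaced with the density of that random distance, which is unaffected by rigid motions. Two questions then arise. Do similar figures produce similar densities? And which features of a figure can be read from its density?

Theorems 1 and 2 of Berrendero, Cuevas and Pateiro-López (2016), henceforth BCP, address these questions. We show that both follow from one observation: the pairs of points that spoil the relevant comparison have a member in a thin band just outside a set, so it suffices to bound the area of that band.

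*Related literature*

The use of interpoint distances for shape recognition was popularized by Osada et al. (2002). Their law does not characterize a set, even among convex polygons (Mallows and Clark, 1970). On the positive side, O'Hara (2026) shows that its unnormalized version distinguishes generic polygons from one another. Mémoli (2011) studies its stability with respect to Gromov–Wasserstein distances. The only proof we know of the Hausdorff-type Lipschitz bound is that of BCP.

Some of our ingredients are classical. Inequality (3) below also follows from textbook properties of total variation, namely subadditivity over products and contraction under maps. We obtain it directly. The fact that the area can be recovered without boundary assumptions is a known consequence of the continuity of the covariogram; see Galerne (2011) and the formulas in the supplement to BCP. Our argument avoids that result by comparing a compact set with a slightly larger neighbourhood, a device familiar from Stromberg's (1972) proof of Steinhaus's theorem.

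*The aim and plan of this paper*

Section 2 fixes the setting. Sections 3 and 4 prove all parts of the two theorems of BCP, using only elementary measure theory. Section 5, which is not needed for those proofs, examines the Lipschitz constant. Section 6 compares the arguments with the earlier ones.

## 2. The class of shapes and its distances

Let $\mu$ be Lebesgue measure on $\mathbb R^2$, and write $B(A,\epsilon)=\{x: d(x,A)\le\epsilon\}$. Given $a,m_1>0$, the class $\mathcal C_1$ of BCP consists of the compact sets $C\subset\mathbb R^2$ of diameter 1 such that

(i) $\mu(C)\ge a$;

(ii) $C=\overline{\operatorname{int}(C)}$;

(iii) $\mu(B(\partial C,\epsilon))<m_1\epsilon$ for all $\epsilon\in(0,1]$.

It carries the metric $d_{HH}(C,D)=d_H(C,D)+d_H(\partial C,\partial D)$, where $d_H$ is the Hausdorff distance. A *shape* is the class $[C]$ of all isometric copies of a set $C\in\mathcal C_1$. Shapes are compared by the quotient distance

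$$
\tilde d_{HH}([C],[D])=\inf\sum_{i=1}^n d_{HH}(P_i,Q_i), \tag{1}
$$

where the infimum runs over finite chains in $\mathcal C_1$ with $[P_1]=[C]$, $[Q_i]=[P_{i+1}]$ for $i<n$, and $[Q_n]=[D]$.

For any compact set $C$ of positive area, let $Y_C=\|X_1-X_2\|$, with $X_1,X_2$ independent and uniform on $C$. Let $F_C$ be its distribution function. Since $X_1-X_2$ has a density, polar coordinates show that $Y_C$ has a density $f_C$. For sets of diameter 1, the $L_1$ and Wasserstein distances are

$$
d_1(f_C,f_D)=\int_0^1|f_C-f_D|\,dt,\qquad d_W(F_C,F_D)=\int_0^1|F_C-F_D|\,dt .
$$

## 3. The Lipschitz property

Since $d_H\le d_{HH}$, the following statement contains Theorem 1 of BCP. The idea is to sample from the set of larger area, so that the two normalizing constants compare in the favourable direction.

**Theorem 1.** *Let $C,D\in\mathcal C_1$ and $m=4m_1/a$. Then*

*(a) $d_1(f_C,f_D)\le m\,d_H(C,D)$.*

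*(b) $d_W(F_C,F_D)\le \frac m2\,d_H(C,D)$.*

*(c) The map $[C]\mapsto f_C$ is well defined, and both bounds hold with $\tilde d_{HH}([C],[D])$ in place of $d_H(C,D)$.*

*Proof.* By symmetry, assume $\mu(C)\ge\mu(D)$. Put $r=d_H(C,D)$, which we may take to be positive. Let $X_1,X_2$ be independent and uniform on $C$. Their joint density is at most $\mu(C)^{-2}\le\mu(D)^{-2}$, and the latter is the density of a uniform pair on $D\times D$. Hence, for every Borel set $A$,

$$
\mathbb P(Y_C\in A,\ X_1\in D,\ X_2\in D)\le\mathbb P(Y_D\in A). \tag{2}
$$

Each $X_i$ falls outside $D$ with probability $\mu(C\setminus D)/\mu(C)$. So (2), applied to $A$ and to its complement, gives

$$
|\mathbb P(Y_C\in A)-\mathbb P(Y_D\in A)|\le\frac{2\mu(C\setminus D)}{\mu(C)}. \tag{3}
$$

Every point of $C\setminus D$ is joined to $D$ by a segment of length at most $r$, and this segment meets $\partial D$. Thus $C\setminus D\subset B(\partial D,r)$, and (iii) yields $\mu(C\setminus D)\le m_1r$ when $r\le1$. The same bound holds when $r>1$, because $C\subset B(\partial C,1)$. By (i), the right-hand side of (3) is therefore at most $mr/2$.

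(a) Take $A=\{f_C>f_D\}$. Both densities have integral 1, so the left-hand side of (3) equals $d_1(f_C,f_D)/2$.

(b) Take $A=[0,t]$ and integrate over $t\in[0,1]$.

(c) Isometries preserve distances and $\mu$, so $f_C$ depends only on $[C]$. For any chain in (1), the triangle inequality and (a) give

$$
d_1(f_C,f_D)\le\sum_i d_1(f_{P_i},f_{Q_i})\le m\sum_i d_{HH}(P_i,Q_i).
$$

Now take the infimum. The same argument, with (b), applies to $d_W$. □

**Remark 1.** Condition (ii) was not used. Inequality (3) holds for all compact sets with $\mu(C)\ge\mu(D)>0$.

## 4. The identification of the area

The second theorem of BCP is stated under the following assumption, where $I_r(C)=\{x\in C:B(x,r)\subset C\}$.

**Definition 1** (BCP). A compact set $C\subset\mathbb R^2$ has *inner polynomial area* if, for some $R>0$ and $L(C)>0$,

$$
\mu(I_r(C))=\mu(C)-L(C)r+\pi r^2,\qquad 0\le r<R. \tag{4}
$$

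Such a set has positive area, since $\mu(C)\ge L(C)r-\pi r^2>0$ for small $r>0$. Hence the next result contains Theorem 2 of BCP. Part (a) is their identity, with their proof, and is included for completeness. Part (b) does not depend on it.

**Theorem 2.** *Let $C,D\subset\mathbb R^2$ be compact sets of positive area.*

*(a) If $C$ satisfies (4) and $0<\rho<R$, then*

$$
F_C(\rho)=\frac{\pi\rho^2}{\mu(C)}-\frac{\pi\rho^3L(C)}{\mu(C)^2}+\frac{\pi^2\rho^4}{\mu(C)^2}+\frac1{\mu(C)^2}\int_{C\setminus I_\rho(C)}\mu(B(x,\rho)\cap C)\,dx .
$$

*(b) With no further assumption, $\mu(C)=\lim_{\rho\downarrow0}\pi\rho^2/F_C(\rho)$. In particular, if $\mu(C)\ne\mu(D)$, then $Y_C$ and $Y_D$ have different distributions.*

*Proof.* (a) We have $\mu(C)^2F_C(\rho)=\int_C\mu(B(x,\rho)\cap C)\,dx$. The integrand equals $\pi\rho^2$ on $I_\rho(C)$, whose area is given by (4).

(b) The pairs $(x,y)$ with $x\in C$ and $\|x-y\|\le\rho$ form a set of measure $\pi\rho^2\mu(C)$. Those with $y\in C$ account for $\mu(C)^2F_C(\rho)$. In all the others, $y\in B(C,\rho)\setminus C$ and $x\in B(y,\rho)$. Dividing by $\pi\rho^2$, we get

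$$
0\le\mu(C)-\mu(C)^2\,\frac{F_C(\rho)}{\pi\rho^2}\le\mu\big(B(C,\rho)\setminus C\big).
$$

Since $C$ is compact, the sets on the right are bounded and decrease to the empty set as $\rho\downarrow0$. Their areas thus tend to 0. □

## 5. An example on the size of the constant

We now check that the brevity of Section 3 costs nothing in the numerical factor, even when the larger distance $d_{HH}$ is used.

**Proposition 1.** *For every $\kappa\in(0,1)$ there are $a,m_1>0$ and $C,D\in\mathcal C_1$ such that*

$$
d_1(f_C,f_D)\ge 2d_W(F_C,F_D)>\kappa\,\frac{4m_1}{a}\,d_{HH}(C,D).
$$

*Proof.* The first inequality always holds, since $|F_C-F_D|\le d_1(f_C,f_D)/2$.

Fix $0<s<1/5$, and put $h=s^2$ and $\ell=\sqrt{1-s^2}$. Consider the squares $Q=[0,s]^2$ and $S=[\ell-h,\ell]\times[0,h]$. Cut $S$ into $n\ge2$ equal vertical strips. Take the square lattice of mesh $h/n^2$ through the corners of $S$, and let $Z$ be the set of its points lying on the boundaries of the strips. Then $Z$ has $O(n^3)$ points; all $O$-terms refer to $n\to\infty$ with $s$ fixed. With $\eta=h/n^4$, define

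$$
C=Q\cup\Big(S\setminus\bigcup_{z\in Z\cap\operatorname{int}(S)}\operatorname{int}B(z,\eta)\Big),\qquad D=Q\cup\big(S\cap B(Z,\eta)\big).
$$

The discs are disjoint, and those centred in $\operatorname{int}(S)$ lie in $\operatorname{int}(S)$. Both sets satisfy (ii), and (i) with $a=s^2$. They have diameter 1, as they lie in $[0,\ell]\times[0,s]$ and contain $(0,s)$ and $(\ell,0)$.

To check (iii), note that $\partial C$ and $\partial D$ are covered by $\partial Q$, $\partial S$ and the circles $\partial B(z,\eta)$, $z\in Z$. For $\epsilon\le1$, the $\epsilon$-neighbourhoods of $\partial Q$ and $\partial S$ have area $O(\epsilon)$. For the circles there are two cases.

- If $\epsilon\le n\eta$, each neighbourhood has area at most $4\pi\eta\epsilon+\pi\epsilon^2=O(\epsilon/n^3)$. The total is $O(\epsilon)$.
- If $\epsilon>n\eta$, put $\epsilon'=(1+1/n)\epsilon$. The neighbourhoods are covered by $B(\partial S,\epsilon')$ and $n-1$ rectangles of sides $2\epsilon'$ and $h$. The total is at most $2nh\epsilon+O(\epsilon)$.

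Thus (iii) holds for both sets with $m_1=2nh+O(1)$.

Every point of $S$ is within $\eta$ of $C$ and within $h/(2n)+h/n^2$ of $D$. Also, $\partial C$ and $\partial D$ are both at Hausdorff distance $O(n^{-2})$ from $\partial Q\cup Z$. Hence $d_{HH}(C,D)\le h/(2n)+O(n^{-2})$, and

$$
\frac{4m_1}{a}\,d_{HH}(C,D)\le4s^2+O(1/n). \tag{5}
$$

The total area of the discs tends to 0. By Remark 1, $F_C\to F_{Q\cup S}$ and $F_D\to F_Q$ uniformly. For $2s\le t\le\ell-2s$ we have $F_Q(t)=1$, while $Y_{Q\cup S}>t$ exactly when the two points fall in different squares. This event has probability $2s^2/(1+s^2)^2$. Therefore

$$
\liminf_{n\to\infty}2d_W(F_C,F_D)\ge4s^2\,\frac{\ell-4s}{(1+s^2)^2}.
$$

The last fraction tends to 1 as $s\to0$. Choose $s$ so that it exceeds $\kappa$, take $n$ large, and compare with (5). □

## 6. Discussion. Comparison with the earlier proofs

The simplification can be traced to three changes.

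(a) For the Lipschitz bound, BCP condition both samples on falling in $C\cap D$, estimate four error terms, and control the full symmetric difference through the distance between the boundaries. Ordering the sets by area replaces all this with the single comparison (2). Only $C\setminus D$ remains, and the boundary distance is not needed.

(b) BCP deduce the Wasserstein bound from a theorem of Gibbs and Su (2002). They obtain the bound for shapes from their Proposition 1, whose proof uses a theorem on quotient metrics, the Arzelà–Ascoli theorem and the classification of plane isometries. Here the first is a choice of $A$ in (3), and the second is the triangle inequality.

(c) For identifiability, BCP discard a band inside $C$, whose area they control by assumption (4). We use a band outside $C$, whose area tends to zero for every compact set. No expansion is required, nor the continuity of the covariogram, nor the Lebesgue density theorem.
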